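# A Short Proof of the Appro-Fun Error Bound in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Appro-Fun algorithm of Xiong, Li, and Cai removes a client's data from a federated model with one Newton step followed by Gaussian noise. Its main theorem bounds the distance between the unlearned and the retrained model by a quantity quadratic in the number of deleted points. Earlier proofs combine a Taylor estimate with a separate convexity argument that turns a loss gap or a gradient norm into a distance. This paper gives a proof without the second argument. Retraining is itself a Newton step, taken with an averaged Hessian, and subtracting the two steps gives the bound with its original constant for every deletion size. We also state the meaning of "retrained model" on which the original proof relies, and show by an example that the theorem needs it.**

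***Index Terms*—machine unlearning, federated learning, Newton's method, averaged Hessian**

## I. Introduction

Users who withdraw their data from a service may also ask that the trained models forget it. Retraining after every request is expensive, especially when the data is spread over many clients. Approximate unlearning applies a cheap correction instead, and hides the remaining error under random noise. The noise is calibrated to a bound on that error, so this bound determines both the privacy and the accuracy of the result.

For the federated setting, Xiong, Li, and Cai [1] proposed Appro-Fun, whose correction is a Newton step at the requesting client. Their Theorem 1 says that deleting $m$ points from the local dataset $\mathcal D_j\subseteq\mathcal D$ leaves an error of at most

$$\gamma=\frac{2m^2\iota^2M}{|\mathcal D||\mathcal D_j|\tau^3}, \tag{1}$$

where $\iota$, $\tau$, and $M$ are the Lipschitz, strong convexity, and Hessian-Lipschitz constants of the loss. They first prove a stability lemma by comparing loss values at two minimizers, and then insert it into a Taylor expansion.

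One linear equation can do the work of both stages. Our contributions are the following.

- We prove the bound (1) with one application of the fundamental theorem of calculus and no auxiliary lemma. The constant and the range of $m$ are those of [1].
- We recover from it the indistinguishability and loss guarantees of Appro-Fun.
- We identify the retraining convention used in the proof in [1]. If "retrained" instead means rerunning federated training, the bound is false. We give a counterexample and a variant that holds.

Section II reviews earlier proofs and credits the ideas that we borrow. Section III fixes the setting, and Section IV contains the main proof. Section V gives comparisons and examples, and Section VI concludes.

## II. Related Works

Existing proofs of bounds of the form (1) fall into two groups, according to how they obtain a distance from strong convexity.

Stability proofs first bound how far the minimizer moves under deletion, and then show that the Newton error is quadratic in this movement. Sekhari *et al.* [2] proved the centralized version of (1) in this way, and [1] adapts their argument. Wilson *et al.* [3] carried out the same two stages for cross-validation by means of an optimizer-comparison lemma. Suriyakumar and Wilson [4] brought that approach to unlearning, with a sharper stability constant.

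Residual proofs first bound the gradient at the Newton iterate, and then convert it into a distance from the minimizer. Koh *et al.* [5] argued in this way, and Rubinstein and Hopkins [6, App. A] give a compact account. Guo *et al.* [7] based certified removal on the same residual.

The device we use is not new. Integrating the Hessian along a segment is standard in the local analysis of Newton's method [8, Sec. 1.2.4]. The closest earlier work is that of Rahnama Rad and Maleki [9], who write the exact leave-one-out estimator with an averaged Hessian and compare its inverse with the one used by the Newton step. Related representations appear in Giordano *et al.* [10] and, for unlearning, in Zou *et al.* [11]. In those works the representation is one part of a longer analysis under different hypotheses. Our observation is that, together with a one-line gradient identity, it is a complete proof of (1).

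## III. Preliminary

The clients hold disjoint datasets $\mathcal D_k$ with union $\mathcal D$, and the server holds a trained model $w$. Client $j$ asks to delete $\mathcal U_j\subset\mathcal D_j$. We write

$$N=|\mathcal D|,\qquad n=|\mathcal D_j|,\qquad m=|\mathcal U_j|,\qquad 0<m<n.$$

Let $l(\cdot,z)$ be the loss of a data point $z$. Its averages over $\mathcal D_j$, $\mathcal D_j\setminus\mathcal U_j$, and $\mathcal U_j$ are denoted by $L_j$, $L_j^u$, and $L_{\mathcal U}$, so that

$$nL_j=(n-m)L_j^u+mL_{\mathcal U}. \tag{2}$$

The parameter space $\mathcal W\subseteq\mathbb R^d$ is convex with nonempty interior, and the losses are twice continuously differentiable. Vectors carry the Euclidean norm and matrices the operator norm. We need three of the four assumptions of [1], the first two in their equivalent differential form. For all $z$ and all $p,q\in\mathcal W$:

1) **(Lipschitz Continuity)** $\|\nabla l(p,z)\|\le\iota$.

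2) **(Strong Convexity)** $\nabla^2l(p,z)\succeq\tau I$, where $\tau>0$.

3) **(Hessian-Lipschitz)** $\|\nabla^2l(p,z)-\nabla^2l(q,z)\|\le M\|p-q\|$.

All three properties pass to averages of losses.

Two conventions specify the trained and retrained models. First, the local models $w_j,w_j^u\in\mathcal W$ before and after deletion are minimizers with

$$\nabla L_j(w_j)=0,\qquad \nabla L_j^u(w_j^u)=0, \tag{3}$$

as in Eqs. (27) and (28) of [1]. Second, the retrained federated model replaces $w_j$ by $w_j^u$ and leaves the rest of the aggregate unchanged:

$$w^u=w+\frac nN\,(w_j^u-w_j). \tag{4}$$

Eq. (4) is not displayed in [1], but it is the aggregation step that leads from Eq. (21) to Eq. (22) and from Eq. (33) to Eq. (34) there. Section V-B shows that it cannot be dropped.

## IV. Approximate Federated Unlearning

Appro-Fun consists of a local correction and a perturbation at the server. It aims at the following guarantee. As in [2], the retrained model receives the same noise as the unlearned one, since a Gaussian vector can always be told apart from a fixed point.

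**Definition 1.** *Let $Z\sim\mathcal N(0,\sigma^2I)$. An output $\bar w^u+Z$ achieves $(\epsilon,\delta)$-approximate federated unlearning if, for every Borel set $S$,*

$$\Pr[\bar w^u+Z\in S]\le e^\epsilon\Pr[w^u+Z\in S]+\delta,$$

*and the same holds with $\bar w^u$ and $w^u$ exchanged.*

### A. Local Model Unlearning

At the trained local model, set

$$g=\nabla L_j^u(w_j),\qquad h=\nabla L_{\mathcal U}(w_j),\qquad H=\nabla^2L_j^u(w_j).$$

Differentiating Eq. (2) at $w_j$ gives

$$(n-m)g+mh=0, \tag{5}$$

so the client can compute $g$ from the deleted points alone. The client takes a Newton step, and the server aggregates it (lines 4 and 7 of Algorithm 2 in [1]):

$$\bar w_j^u=w_j-H^{-1}g,\qquad \bar w^u=w+\frac nN\,(\bar w_j^u-w_j). \tag{6}$$

**Theorem 1** (Theorem 1 of [1]). *In the setting of Section III, the retrained model $w^u$ and the unlearned model $\bar w^u$ satisfy*

$$\|w^u-\bar w^u\|\le\frac{2m^2\iota^2M}{|\mathcal D||\mathcal D_j|\tau^3}.$$

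*Proof.* Let $v=w_j^u-w_j$, and average the Hessian along this segment:

$$A=\int_0^1\nabla^2L_j^u(w_j+tv)\,dt.$$

By assumption 2, $A$ and $H$ have inverses of norm at most $1/\tau$. By the fundamental theorem of calculus, $Av=\nabla L_j^u(w_j^u)-\nabla L_j^u(w_j)=-g$. Hence retraining is the Newton step with $A$ in place of $H$:

$$w_j^u=w_j-A^{-1}g. \tag{7}$$

By assumption 3, $\|H-A\|\le\int_0^1Mt\|v\|\,dt=\frac M2\|A^{-1}g\|$. Subtracting the two steps therefore gives

$$\|\bar w_j^u-w_j^u\|=\|H^{-1}(H-A)A^{-1}g\|\le\frac{M}{2\tau}\|A^{-1}g\|^2\le\frac{M\|g\|^2}{2\tau^3}. \tag{8}$$

Eq. (5) reads $ng=m(g-h)$, so $\|g\|\le2m\iota/n$ by assumption 1. With Eqs. (4) and (6),

$$\|w^u-\bar w^u\|=\frac nN\|w_j^u-\bar w_j^u\|\le\frac nN\cdot\frac{M}{2\tau^3}\cdot\frac{4m^2\iota^2}{n^2}=\frac{2m^2\iota^2M}{Nn\tau^3}.\qquad\square$$

### B. Federated Model Perturbation

The remaining guarantees follow by the same reasoning as in [1], and we include them for completeness. The server releases $\tilde w^u=\bar w^u+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$ and

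$$\sigma=\frac{\gamma\sqrt{2\ln(1.25/\delta)}}{\epsilon}. \tag{9}$$

The Gaussian mechanism theorem [12, Thm. A.1] states the following. If $\epsilon,\delta\in(0,1)$, $\|p-q\|\le\gamma$, and $\sigma$ exceeds the value in Eq. (9), then

$$\Pr[p+Z\in S]\le e^\epsilon\Pr[q+Z\in S]+\delta$$

for every Borel set $S$. The value in Eq. (9) itself is covered by continuity in $\sigma$, and the case $\gamma=0$ is trivial. By Theorem 1, $\tilde w^u$ thus satisfies Definition 1 for all $\epsilon,\delta\in(0,1)$.

For the loss guarantees, let $L$ be the average loss on either the original or the remaining data. Since the noise can move the output outside $\mathcal W$, we extend $L$ to an $\iota$-Lipschitz function on $\mathbb R^d$. The first guarantee compares the output with the best model for the remaining data.

**Theorem 2.** *If $w^{u*}$ is the optimal model on $\mathcal D\setminus\mathcal U_j$, then*

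$$\mathbb E\,L(\tilde w^u)-L(w^{u*})\le\iota\gamma+\iota\sqrt d\,\sigma+\big[L(w^u)-L(w^{u*})\big].$$

The second compares it with the best model for the original data.

**Theorem 3.** *If $w^*$ is the optimal model on $\mathcal D$, then*

$$\mathbb E\,L(\tilde w^u)-L(w^*)\le\frac{mn\iota^2}{(n-m)N\tau}+\iota\sqrt d\,\sigma+\big[L(w)-L(w^*)\big].$$

The proofs are in Appendices A and B. The bracketed terms are training errors. In [1] they are replaced by a convergence rate quoted from [13], whereas we keep them exact. Eq. (25) of [1] prints the noise term of Theorem 2 without the factor $\iota$, which its Eqs. (35) and (36) do produce.

## V. Comparison and Examples

### A. Comparison with Earlier Proofs

Each of the proofs in Table I integrates the Hessian along a segment, bounds an inverse Hessian by $1/\tau$, and uses the Lipschitz bound to control the effect of the deleted points. The table lists what each needs in addition.

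TABLE I: Additional ingredients of the proofs

| Proof | Separate convexity argument | Hypotheses needed at $\bar w_j^u$ |
|---|---|---|
| [1], [2] | stability lemma from loss values | no |
| [3], [4] | optimizer comparison | no |
| [5], [6, App. A] | conversion of the residual into a distance | yes |
| Section IV-A | none | no |

The saving over the shortest of these proofs is one step. It arises because Eq. (7) controls both the movement of the minimizer and the linearization error. We claim no better constant. Indeed, inserting the stability bound $\|v\|\le m\iota/(n\tau)$ of [4] into Eq. (8) would replace the factor $2$ in Eq. (1) by $1/2$.

The last column of the table matters under the hypotheses of [1]. Assumptions 1 and 2 force $\mathcal W$ to have diameter at most $2\iota/\tau$, and the Newton iterate can leave it. For example, let $\mathcal W=[-\frac12,\frac32]$, with one retained and one deleted point whose losses are, respectively,

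$$\tfrac12p^2+\tfrac13|p|^3-2p\qquad\text{and}\qquad\tfrac12p^2+2p.$$

The assumptions hold with $\tau=1$, $M=2$, and $\iota=\frac72$. Here $w_j=0$ and $w_j^u=1$, but $\bar w_j^u=2\notin\mathcal W$. A residual proof therefore needs hypotheses beyond $\mathcal W$.

Our proof uses assumptions 2 and 3 only for $L_j^u$ on the segment from $w_j$ to $w_j^u$, and assumption 1 only at $w_j$. It consequently also covers ridge-regularized logistic regression on all of $\mathbb R^d$, with $\iota=\max_{z\in\mathcal D_j}\|\nabla l(w_j,z)\|$.

### B. The Retraining Convention

Theorem 1 of [1] describes $w^u$ as retrained from scratch. If this is read as rerunning federated training, rather than as Eq. (4), the statement fails. Take $l(p,(x,y))=\frac12(xp-y)^2$ on $\mathcal W=[-2,2]$, and

$$\mathcal D_1=\{(1,-1),(1,1)\},\qquad\mathcal D_2=\{(2,0)\},\qquad\mathcal U_1=\{(1,-1)\}.$$

All four assumptions of [1] hold, with $4$-Lipschitz gradients, $\tau=1$, $\iota=8$, and any $M>0$. Thus $\gamma=64M/3$ can be made arbitrarily small.

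Before deletion, both local losses are minimized at $0$, so $w=w_1=0$. After deletion, $\bar w_1^u=w_1^u=1$ and $\bar w^u=\frac23$, which agrees with Eq. (4). However, the pooled remaining loss is minimized at $\frac15$. Algorithm 1 of [1], started at $0$ with learning rate $\frac25$, reaches this point in one round and stays there. Averaging the new local minimizers with updated weights gives $\frac12$. For small $M$, neither value is within $\gamma$ of $\frac23$.

The bound does hold against the pooled minimizer if the Newton step is also pooled. This requires every client's Hessian at $w$, and it recovers Lemma 3 of [2].

**Corollary 1.** *Let $F$ and $F^u$ be the average losses over $\mathcal D$ and $\mathcal D\setminus\mathcal U_j$. If $w,w^{u*}\in\mathcal W$ satisfy $\nabla F(w)=0$ and $\nabla F^u(w^{u*})=0$, then*

$$\big\|w-\nabla^2F^u(w)^{-1}\nabla F^u(w)-w^{u*}\big\|\le\frac{2m^2\iota^2M}{N^2\tau^3}\le\gamma.$$

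*Proof.* Apply Theorem 1 to a single client holding all of $\mathcal D$. The second inequality follows from $n\le N$. $\square$

## VI. Conclusion & Further Work

The error bound of Appro-Fun follows from comparing two Newton steps that share a gradient and differ only in their matrices. This comparison gives the theorem of [1] with its original constant, needs no separate stability lemma, and never evaluates the loss at the Newton iterate. The guarantee is relative to retraining the requesting client with the rest of the aggregate held fixed. A natural next question is how similar the clients' data must be for a purely local correction to approximate full federated retraining as well.

## Appendix

### A. Proof of Theorem 2

*Proof.* The function $L$ is $\iota$-Lipschitz, and $\mathbb E\|Z\|\le(\mathbb E\|Z\|^2)^{1/2}=\sqrt d\,\sigma$. Hence every $p\in\mathbb R^d$ satisfies

$$\mathbb E\,L(\tilde w^u)\le L(p)+\iota\|\bar w^u-p\|+\iota\sqrt d\,\sigma. \tag{10}$$

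Take $p=w^u$, apply Theorem 1, and subtract $L(w^{u*})$. $\square$

### B. Proof of Theorem 3

*Proof.* Eqs. (5) and (6) give

$$\|\bar w^u-w\|=\frac nN\cdot\frac{m}{n-m}\,\|H^{-1}h\|\le\frac{mn\iota}{(n-m)N\tau}.$$

Take $p=w$ in Eq. (10) and subtract $L(w^*)$. $\square$
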